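\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bfseries Causal Identification with a Categorical Confounder via Comparison of Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a confounder is hidden, observational data generally do not determine causal effects. Saha, Bates and Shah (2026) showed that they do, under modelling and nondegeneracy assumptions, if the confounder is categorical and three conditionally independent proxies or treatments are observed. Their proof imports a theorem of Allman, Matias and Rhodes, which rests on Kruskal's theorem, and then solves three regressions built from posterior class probabilities. We give a self-contained proof, about a page long, by comparing coefficients in linearly independent families. One substitution identifies the latent classes, and three subtractions identify the treatment and outcome models. The proof uses no tensor uniqueness theorem, matrix rank, eigenvalue, discretization or regression. It establishes the multi-proxy theorem at full strength, together with its nonparametric and multi-treatment versions.
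\end{abstract}

\section{Introduction}

An association between a treatment and an outcome need not be causal when both depend on a variable that was never recorded. Suppose, for instance, that the subtype $U$ of a disease affects both the prescribed dose $A$ and the response $Y$. If the subtype were known, one could study each subtype separately and average the results. When it is hidden, the data are a mixture over subtypes, and one has to ask whether the mixture can be undone.

Two kinds of side information have been used for this purpose: proxies of the confounder \citep{kuroki,miao} and several simultaneous treatments \citep{wang}. \citet{sbs} treat both when $U$ takes finitely many values. Their main result, Theorem~3.3 of their paper, identifies the treatment model, the outcome model and the causal effects from three proxies that are independent given $U$. Every proxy may affect both $A$ and $Y$.

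Their proof has two layers. The first identifies the latent classes by citing \citet{amr}, who bin the variables, apply the theorem of \citet{kruskal} to the resulting arrays, and pass back to measures. The second forms two sets of posterior weights, decomposes a conditional variance, and solves three population least-squares problems. This raises two questions.

\begin{quote}
\textbf{Latent classes.} Can the classes be identified directly from the measures, without a uniqueness theorem for tensors and without ranks or eigenvalues?
\end{quote}
\begin{quote}
\textbf{Causal parameters.} Can the treatment and outcome models then be identified without posterior weights or regression?
\end{quote}

Both can be done by comparing two models that have the same observed law. Write $P_u,Q_u,R_u$ for the laws of the three proxies in class $u$, and use primes for the second model. Extracting the coefficient of $P_u$ gives an identity $Q_u\otimes R_u=\sum_j c_jQ'_j\otimes R'_j$. The key step is to \emph{substitute the marginal of this identity back into it}. That marginal is $R_u=\sum_jc_jR'_j$, so both sides become expansions in the same measures $R'_j$, and $c_jQ_u=c_jQ'_j$ can be read off. Once the classes are matched, the remaining parameters appear, one group at a time, as coefficients of functions that are assumed to be linearly independent.

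\paragraph{Contributions.} The identification theorems below are known. What this paper offers is their proof.
\begin{enumerate}
\item We prove the mixture theorem of \citet{amr} in one paragraph, working directly with measures (Lemma~\ref{lem:mix}).
\item We deduce the main theorem of \citet{sbs} by three subtractions (Theorem~\ref{thm:main}). No nondegeneracy is asked of the competing model. The argument also covers heavy-tailed models that satisfy the hypotheses but for which the original regression formulas are undefined (Section~\ref{sec:example}).
\item The same argument gives their nonparametric and multi-treatment theorems in a few lines each (Theorems~\ref{thm:gen} and~\ref{thm:tr}).
\end{enumerate}
Our subject is identification. We do not revisit the estimators or finite-sample bounds of \citet{sbs}.

\medskip
\noindent\textbf{Related work.} The argument draws on two lines of research.

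\noindent\emph{Causal inference through mixtures.} The models, the assumptions and the order in which the parameters are identified are those of \citet{sbs}. Our three subtractions use the same conditional moments as their regressions, with the denominators cleared. Subtracting two mixtures and invoking linear independence is a classical device \citep{yakowitz}. \citet{kuroki} earlier recovered causal effects from proxies by an eigendecomposition, and \citet{sood} survey the mixture approach to confounding.

\noindent\emph{Uniqueness of three-way decompositions.} Shorter proofs of Kruskal's theorem were given by \citet{rhodes} and \citet{landsberg}. Only the case of linearly independent factors is relevant here, and it goes back to Jennrich and Harshman \citep{harshman70,harshman72}. It has two standard proofs. The first inverts a slice of the tensor and diagonalizes a family of matrices; see \citet{leurgans}, \citet[Lemma~1]{rhodes} and, for nonparametric mixtures, \citet{bjr}. The second shows that the summands give the only rank-one matrices in the span of the slices; see \citet[Appendix~B]{koiran}, and \citet[Theorem~1]{kanamori} for a related statement about product densities.

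The rank argument is the simplest earlier proof that we know, and the closest to ours. We keep its first move, the contraction of one factor. The substitution then replaces the determination of the rank-one elements. Its result, equation~\eqref{eq:match} below, is an entrywise form of the relation $DC=CD'$, with $D$ and $D'$ diagonal, that underlies the diagonalization proof. Here it is reached without choosing or inverting a slice.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:background} proves the mixture lemma and Section~\ref{sec:proxy} proves the main theorem. These two sections are complete in themselves. Sections~\ref{sec:gen} and~\ref{sec:tr} give the nonparametric and multi-treatment versions, and Section~\ref{sec:conclusion} concludes. The appendix proves those two versions and checks an example.

\section{Background}
\label{sec:background}

\subsection{Comparing Coefficients}

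Let $P_1,\dots,P_K$ be linearly independent elements of a finite-dimensional space of finite signed measures. Extending them to a basis gives linear functionals $\ell_u$ with $\ell_u(P_k)=\mathbf 1\{k=u\}$.

A linear functional may be applied to one factor in an identity between finite sums of product measures. To do so, evaluate the other factors on fixed sets, apply the functional, and let the sets vary. In particular, $\sum_uP_u\otimes\mu_u=\sum_uP_u\otimes\mu'_u$ implies $\mu_u=\mu'_u$ for every $u$. We call this \emph{comparing coefficients}.

\subsection{Identifiability of Mixtures of Product Measures}

The following statement is due to \citet[Theorems~8 and~9]{amr}. The three factors may live on arbitrary measurable spaces.

\begin{lemma}
\label{lem:mix}
Suppose that
\begin{equation}
\label{eq:mix}
\sum_{u=1}^K\pi_u\,P_u\otimes Q_u\otimes R_u=\sum_{j=1}^K\pi'_j\,P'_j\otimes Q'_j\otimes R'_j ,
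\end{equation}
where $\pi,\pi'$ are probability vectors and all factors are probability measures. If every $\pi_u$ is positive and each of the families $(P_u)$, $(Q_u)$, $(R_u)$ is linearly independent, then the primed terms can be relabelled so that $(\pi'_u,P'_u,Q'_u,R'_u)=(\pi_u,P_u,Q_u,R_u)$ for all $u$.
\end{lemma}

\begin{proof}
Take $\ell_u$ as above, on the span of all the $P_k$ and $P'_j$, and put $c_{uj}=\pi'_j\ell_u(P'_j)/\pi_u$. Applying $\ell_u/\pi_u$ to the first factor of \eqref{eq:mix}, and then taking a marginal, gives
\begin{equation}
\label{eq:pair}
Q_u\otimes R_u=\sum_jc_{uj}\,Q'_j\otimes R'_j,
\qquad\qquad
R_u=\sum_jc_{uj}\,R'_j .
\end{equation}
The span of the $K$ measures $R'_j$ thus contains the $K$ independent measures $R_u$, so the $R'_j$ are independent. Substitute the second identity into the left side of the first and compare coefficients of $R'_j$:
\begin{equation}
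\label{eq:match}
c_{uj}\,Q_u=c_{uj}\,Q'_j\qquad\text{for all }u,j.
\end{equation}
For each $u$ some $c_{uj}$ is nonzero, because $R_u\ne0$. Hence the $K$ distinct measures $Q_u$ all occur among $Q'_1,\dots,Q'_K$, and we may relabel so that $Q'_u=Q_u$. Comparing coefficients of $Q_u$ in \eqref{eq:mix} now gives $\pi_uP_u\otimes R_u=\pi'_uP'_u\otimes R'_u$. Total masses give $\pi'_u=\pi_u>0$, and marginals give $P'_u=P_u$ and $R'_u=R_u$.
\end{proof}

\begin{remark}
With more than three linearly independent views, merge all but the first two into $R_u$. The merged measures are independent because their marginals are, so the lemma applies. The number $K$ is also identified, as the least number of terms in a product mixture representing the law: a shorter mixture, padded with zero weights, would contradict $\pi'_u=\pi_u>0$.
\end{remark}

\section{The Multi-proxy Framework}
\label{sec:proxy}

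We observe proxies $Z=(Z_1,Z_2,Z_3)\in\R^{3d}$, a real treatment $A$ and a real outcome $Y$. The confounder $U\in\{1,\dots,K\}$ is hidden. The variables are generated in the causal order $U,Z,A,Y$:
\begin{itemize}
\item $U=u$ with probability $\pi_u$;
\item given $U=u$, the vector $Z$ has density $f_u$;
\item given $(Z,U)=(z,u)$, the treatment has density $e_u(\cdot,z)$;
\item given $(A,Z,U)=(a,z,u)$, the outcome is drawn from a law with finite mean $g_u(a,z)$.
\end{itemize}
Densities are taken with respect to fixed $\sigma$-finite measures, written $dz$ and $da$. Summing over the classes, the density $p$ of $(A,Z)$ and the conditional mean of $Y$ satisfy, almost everywhere,
\begin{align}
p(a,z)&=\sum_u\pi_uf_u(z)\,e_u(a,z),\label{eq:dens}\\
p(a,z)\,\E[Y\mid A=a,Z=z]&=\sum_u\pi_uf_u(z)\,e_u(a,z)\,g_u(a,z).\label{eq:mean}
\end{align}
The left sides depend only on the observed law.

The intervention $do(A=a)$ fixes the treatment and leaves the other three mechanisms unchanged. The conditional average treatment effect (CATE) and the average treatment effect (ATE) are therefore
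\begin{equation}
\label{eq:effects}
\begin{aligned}
\tau_u(a,z)&:=\E^{do(A=a)}[Y\mid U=u,Z=z]=g_u(a,z),\\
\tau(a)&:=\E^{do(A=a)}[Y]=\sum_u\pi_u\int g_u(a,z)f_u(z)\,dz .
\end{aligned}
\end{equation}
Statements about $\tau(a)$ refer to those $a$ for which the expectation exists.

The following six assumptions are those of \citet{sbs}, with the same numbering.

\begin{assumption}[Conditional independence]
\label{a:ci}
Given $U=u$, the law of $Z$ is a product $P_u\otimes Q_u\otimes R_u$ of three laws on $\R^d$.
\end{assumption}

\begin{assumption}[Linear independence]
\label{a:li}
Each of the families $(P_u)$, $(Q_u)$, $(R_u)$ is linearly independent.
\end{assumption}

\begin{assumption}
\label{a:pos}
Every $\pi_u$ is positive.
\end{assumption}

\begin{assumption}[Treatment model]
\label{a:tr}
We have $e_u(a,z)=h(a;\alpha_u^\top\phi(z),\sigma_u^2)$. Here $\phi:\R^{3d}\to\R^L$ is known, and $h(\cdot\,;\mu,s)$ is a known family of densities with mean $\mu$ and variance $s$.
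\end{assumption}

\begin{assumption}[Outcome model]
\label{a:out}
We have $g_u(a,z)=\beta_u^\top\psi(a,z)$ for a known $\psi:\R\times\R^{3d}\to\R^M$.
\end{assumption}

Stack the following blocks over $u=1,\dots,K$ to form column vectors:
\[
W^*(z)=\big(f_u(z)\big)_u,\qquad
\Phi^*(z)=\big(f_u(z)\phi(z)\big)_u,\qquad
\Psi^*(a,z)=\big(f_u(z)e_u(a,z)\psi(a,z)\big)_u .
\]

\begin{assumption}
\label{a:pd}
For $V$ equal to each of $W^*(Z)$, $\Phi^*(Z)$ and $\Psi^*(A,Z)$, the matrix $\E[VV^\top]$ is positive definite.
\end{assumption}

We use this assumption only as a statement of linear independence. Since $b^\top\E[VV^\top]b=\E[(b^\top V)^2]$, each of the three vectors satisfies
\begin{equation}
\label{eq:pd}
b^\top V=0\ \text{ almost surely}\quad\Longrightarrow\quad b=0 .
\end{equation}

\subsection{A concrete example}
\label{sec:example}

Take $K=2$, $d=1$ and $\pi_1=\pi_2=1/2$.
\begin{itemize}
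\item \textbf{Proxies:} given $U=u$, they are independent with the Student density $t\mapsto(2+(t-u)^2)^{-3/2}$, which has finite mean and infinite variance.
\item \textbf{Treatment:} $A\mid Z=z,U=u\sim\mathcal N(\alpha_uz_1,1)$, so $\phi(z)=z_1$.
\item \textbf{Outcome:} $Y\mid A=a,Z=z,U=u\sim\mathcal N(\beta_ua,1)$, so $\psi(a,z)=a$.
\end{itemize}
The ATE is $\tau(a)=(\beta_1+\beta_2)a/2$. The original proof recovers the $\alpha_u$ by inverting $\E[\Phi(Z)\Phi(Z)^\top]$, where $\Phi(z)=\big(\mathbb P(U=u\mid Z=z)\,\phi(z)\big)_u$. In this example that matrix does not exist.

\begin{proposition}
\label{prop:example}
This model satisfies Assumptions~\ref{a:ci}--\ref{a:pd}, and $\E\|\Phi(Z)\|^2=\infty$.
\end{proposition}

The verification is in the appendix. The regressions could be repaired by reweighting. The proof below needs no repair, because it uses only conditional moments of $A$ and $Y$.

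\subsection{Identification of the parameters and causal effects}

\begin{theorem}[{\citealp[Theorem~3.3]{sbs}}]
\label{thm:main}
Under Assumptions~\ref{a:ci}--\ref{a:pd}, the law of $(Z,A,Y)$ determines the ATE, and it determines the parameters $(\alpha_u,\sigma_u^2,\beta_u)$ and the CATEs up to one common permutation of the classes.

More precisely, let a second model, marked by primes, have the same $K,\phi,\psi,h$ and the same law of $(Z,A,Y)$. Suppose only that it satisfies Assumptions~\ref{a:ci}, \ref{a:tr} and~\ref{a:out}. Then $\tau'=\tau$, and after relabelling its classes,
\[
(\alpha'_u,\sigma_u'^{\,2},\beta'_u,\tau'_u)=(\alpha_u,\sigma_u^2,\beta_u,\tau_u)\qquad\text{for all }u.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} Apply Lemma~\ref{lem:mix} to the law of $Z$. After relabelling, $\pi'_u=\pi_u$ and we may take $f'_u=f_u$.

\textbf{Step 2.} Subtracting the two versions of \eqref{eq:dens} gives
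\begin{equation}
\label{eq:diff}
\sum_u\pi_uf_u(z)\,\big(e_u(a,z)-e'_u(a,z)\big)=0
\end{equation}
almost everywhere. By Fubini's theorem, for almost every $z$ this holds for almost every $a$. For such a $z$, multiply by $a$ and integrate over $a$:
\[
\sum_u\pi_u(\alpha_u-\alpha'_u)^\top f_u(z)\phi(z)=0 .
\]
Since $\pi_u>0$, property \eqref{eq:pd} of $\Phi^*$ gives $\alpha'_u=\alpha_u$. Now multiply \eqref{eq:diff} by $a^2$ and integrate. The squared means cancel, leaving
\begin{equation}
\label{eq:var}
\sum_u\pi_u(\sigma_u^2-\sigma_u'^{\,2})\,f_u(z)=0 .
\end{equation}
Property \eqref{eq:pd} of $W^*$ gives $\sigma_u'^{\,2}=\sigma_u^2$. Hence $e'_u=e_u$.

\textbf{Step 3.} Subtracting the two versions of \eqref{eq:mean} now gives, almost everywhere,
\[
\sum_u\pi_u(\beta_u-\beta'_u)^\top f_u(z)e_u(a,z)\psi(a,z)=0 .
\]
Property \eqref{eq:pd} of $\Psi^*$ gives $\beta'_u=\beta_u$. The two models thus share $\pi_u$, $f_u$ and $g_u$, so their causal effects agree by \eqref{eq:effects}.
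\end{proof}

\begin{remark}
The condition on $W^*$ can be dropped from Assumption~\ref{a:pd}. The first marginal of \eqref{eq:var} is $\sum_u\pi_u(\sigma_u^2-\sigma_u'^{\,2})P_u=0$, so Assumption~\ref{a:li} already identifies the variances.
\end{remark}

\section{A nonparametric generalization}
\label{sec:gen}

\citet{sbs} also allow the treatment and outcome models to range over general function classes. In the next two assumptions, the weights multiplying the differences and the law of $(A,Z)$ are those of the true model.

\begin{assumption}[Treatment class]
\label{a:tr-gen}
The $e_u$ belong to a class $\mathcal H_1$ with the following property. If $s_u,s'_u\in\mathcal H_1$ and $\sum_u\pi_uf_u(Z)(s_u-s'_u)(A,Z)=0$ almost surely, then $s_u\equiv s'_u$ for all $u$.
\end{assumption}

\begin{assumption}[Outcome class]
\label{a:out-gen}
The $g_u$ belong to a class $\mathcal H_2$ with the following property. If $t_u,t'_u\in\mathcal H_2$ and $\sum_u\pi_uf_u(Z)e_u(A,Z)(t_u-t'_u)(A,Z)=0$ almost surely, then $t_u\equiv t'_u$ for all $u$.
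\end{assumption}

\begin{theorem}[{\citealp[Theorem~5.2]{sbs}}]
\label{thm:gen}
Under Assumptions~\ref{a:ci}--\ref{a:pos}, \ref{a:tr-gen} and~\ref{a:out-gen}, the law of $(Z,A,Y)$ determines the ATE, and it determines the CATEs up to a permutation of the classes.
\end{theorem}

\section{The Multi-treatment Framework}
\label{sec:tr}

Now there are no proxies, the treatment is a triple $A=(A_1,A_2,A_3)\in\R^{3d}$, and the causal order is $U,A,Y$. Let $r_u$ be the density of $A$ given $U=u$. The CATE is $\tau_u(a)=\E^{do(A=a)}[Y\mid U=u]$.

\begin{assumption}[Conditional and linear independence]
\label{a:mt-ci}
The three treatments are independent given $U$. For each $v$, the $K$ laws of $A_v$ given $U=u$ are linearly independent.
\end{assumption}

\begin{assumption}[Outcome model]
\label{a:mt-out}
Given $(A,U)=(a,u)$, the outcome has mean $\gamma_u^\top\xi(a)$ for a known $\xi:\R^{3d}\to\R^M$.
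\end{assumption}

\begin{assumption}
\label{a:mt-pd}
With $\Xi^*(a)=\big(r_u(a)\xi(a)\big)_u$, the second-moment matrix of $\Xi^*(A)$ is positive definite.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~6.1]{sbs}}]
\label{thm:tr}
Under Assumptions~\ref{a:pos} and~\ref{a:mt-ci}--\ref{a:mt-pd}, the law of $(A,Y)$ determines the ATE, and it determines the $\gamma_u$ and the CATEs up to one common permutation of the classes.
\end{theorem}

\section{Conclusion and Future Directions}
\label{sec:conclusion}

Under the assumptions of \citet{sbs}, identification needs no algebra beyond linear independence. The one apparently nonlinear step, recovering the factors of a product mixture, becomes linear when a marginal is substituted into the identity it came from. Our proof establishes uniqueness and does not compute the decomposition, so spectral methods keep their role in estimation. It would be interesting to see whether a quantitative form of \eqref{eq:match}, with bounds on the norms of the functionals involved, also shortens the finite-sample analysis.

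\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Two distinct probability measures are linearly independent, which gives Assumption~\ref{a:li}. Of the other assumptions, only Assumption~\ref{a:pd} is not built into the model.

The function $(1+|z_1|)f_u(z)$ is bounded, and $|a|\le|a-\alpha_uz_1|+|\alpha_uz_1|$ gives $|a|\,e_u(a,z)\le C(1+|z_1|)$ for a constant $C$. So $W^*$, $\Phi^*$ and $\Psi^*$ are bounded, and their second-moment matrices exist. The density of $(A,Z)$ is positive everywhere, so an almost sure relation $b^\top V=0$ holds Lebesgue almost everywhere. In each case it yields $b_1f_1+b_2f_2=0$ almost everywhere: for $\Phi^*$ divide by $z_1$, and for $\Psi^*$ divide by $a$ and integrate over $a$. Hence $b=0$, and the three matrices are positive definite.

Finally, the two posterior probabilities sum to one, so $\|\Phi(Z)\|^2\ge Z_1^2/2$. This has infinite expectation.
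\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let a second $K$-class model satisfy Assumption~\ref{a:ci}, have $e'_u\in\mathcal H_1$ and $g'_u\in\mathcal H_2$, and induce the same observed law. By Lemma~\ref{lem:mix} we may take $\pi'_u=\pi_u$ and $f'_u=f_u$. Then \eqref{eq:diff} holds, and Assumption~\ref{a:tr-gen} gives $e'_u\equiv e_u$. Subtracting the two versions of \eqref{eq:mean} gives $\sum_u\pi_uf_ue_u(g_u-g'_u)=0$ almost everywhere, and Assumption~\ref{a:out-gen} gives $g'_u\equiv g_u$. The causal effects agree by \eqref{eq:effects}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tr}]
Let a second $K$-class model have conditionally independent treatments, satisfy Assumption~\ref{a:mt-out}, and induce the same law of $(A,Y)$. By Lemma~\ref{lem:mix}, applied to the law of $A$, we may take $\pi'_u=\pi_u$ and $r'_u=r_u$. The density of $A$ times $\E[Y\mid A=a]$ equals $\sum_u\pi_ur_u(a)\gamma_u^\top\xi(a)$. Subtracting the two versions of this identity gives, almost everywhere,
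\[
\sum_u\pi_u(\gamma_u-\gamma'_u)^\top r_u(a)\xi(a)=0 .
\]
By Assumption~\ref{a:mt-pd}, property \eqref{eq:pd} holds for $V=\Xi^*(A)$, so $\gamma'_u=\gamma_u$. The two models therefore share $\tau_u(a)=\gamma_u^\top\xi(a)$ and $\tau(a)=\sum_u\pi_u\tau_u(a)$.
\end{proof}

\end{document}
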